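\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\HGR}{\rho_{\mathrm{HGR}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Distance Recovery by Padding the Dimension:\\
A Short Proof of the Laguerre Spectrum of a Linear Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$r$ linear sketch of two isotropic Gaussian points in $\R^d$ reveals
only part of their squared distance. Sao recently quantified this loss by
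diagonalizing the operator that sends a feature of the distance to its best
estimate. The singular functions are Laguerre polynomials, the squared
singular values are $(r/2)_k/(d/2)_k$, and no feature keeps more than an $r/d$
fraction of its variance. That proof invokes theorems of Griffiths and of
Dembo, Kagan, and Shepp.

We derive all three statements from one observation: the optimal decoder stays
unbiased when extra observed coordinates are appended to the data. The
Laguerre coefficients of a function are, up to normalization, the finite
differences of its mean with respect to the dimension. A feature and its
decoder therefore have the same unnormalized coefficients. The proof is
self-contained. It uses no beta law, generating function, addition formula, or
Efron--Stein decomposition.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A system that stores projected vectors must answer questions about distance
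without seeing the originals. The Johnson--Lindenstrauss lemma \cite{JL}
bounds the relative error of the projected distances. For high-dimensional
Gaussian data, however, almost all distances are nearly equal, so a small
relative error can hide everything that distinguishes one pair from another.

Sao \cite{Sao} measured what survives by the \emph{recovery operator}, which
maps a function of the distance to its conditional expectation given the
sketch. The main theorem of that paper is the exact solution of this operator
for isotropic data: its singular system \cite[Theorem~5.2]{Sao} and its norm
$\sqrt{r/d}$ \cite[Theorem~5.1]{Sao}. The proof reduces the sketch to a pair
of gamma variables. It then takes the singular system from Griffiths
\cite{Griffiths} and the norm from Dembo, Kagan, and Shepp \cite{DKS}.

Earlier work offers three routes to the spectrum of the gamma pair. Eagleson
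\cite{Eagleson} treated sums with common summands through generating
functions of orthogonal polynomials. Johnson \cite[Example~3.2]{Johnson} used
the Laguerre addition formula, the tabulated norms, and a beta integral. The
third route is polynomial regression, developed by Diaconis, Khare, and
Saloff-Coste \cite{DKSC}, Papadatos and Xifara \cite{PX}, and Makur and Zheng
\cite{MZ}. It gives the simplest earlier proof known to us. One computes
conditional moments in both directions, deduces that two polynomial systems
are biorthogonal, and compares leading coefficients.

Our proof uses only the fact that a feature and its decoder have the same
mean, applied in each of the dimensions $d,d+2,d+4,\ldots$. It has three
steps. First, we write the decoder as an average over the discarded
coordinates (Section~\ref{sec:setup}). Second, we read Laguerre coefficients
as differences of means in successive dimensions
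(Section~\ref{sec:differences}). Third, we append observed coordinates, which
leaves the decoder unchanged, and equate the means
(Section~\ref{sec:solution}). This proves both of Sao's theorems in full. The
ranking and covariance-shape laws of \cite{Sao} have separate proofs, which we
do not revisit.

The spectrum and the facts in the second step are classical. Our contribution
is the derivation of the one from the other by the third step;
Section~\ref{sec:discussion} compares it with the earlier proofs. The
standard argument for density of polynomials and one elementary estimate are
written out in Appendix~\ref{app:proofs}.

\section{Recovery as an Average over Discarded Coordinates}
\label{sec:setup}

Let $X,X'$ be independent with law $\mathcal N(\mu,\sigma^2I_d)$, where
$\sigma>0$, and let $L:\R^d\to\R^m$ be a known linear map of rank $r$. The
target and the sketch are
\[
D=\|X-X'\|^2,\qquad \obs=(LX,LX').
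\]
A random map that is independent of the data and known to the decoder is
handled by conditioning on it. A sketch of rank zero is constant, so we assume
$1\le r\le d$. Throughout,
\[
a=r/2,\qquad c=d/2,\qquad (s)_k=s(s+1)\cdots(s+k-1),\qquad (s)_0=1.
\]
For $s>0$, let $G_s$ have the gamma density
$\gamma_s(x)=x^{s-1}e^{-x}/\Gamma(s)$ on $(0,\infty)$, and let
$\ip{\cdot}{\cdot}_s$ be the inner product of $L^2(\gamma_s)$. Half the sum of
$n$ independent squared standard normals has the law of $G_{n/2}$.

Choose an orthonormal basis whose first $r$ vectors span the row space of $L$.
The map $L$ is injective on this space and vanishes on its orthogonal
complement. Observing $\obs$ thus amounts to observing the first $r$
coordinates of $X$ and $X'$. Put $Z=(X-X')/(\sqrt2\sigma)\sim\mathcal N(0,I_d)$
and
\[
U=\frac12\sum_{i\le r}Z_i^2,\qquad
V=\frac12\sum_{i>r}Z_i^2,\qquad
T=U+V=\frac{D}{4\sigma^2}.
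\]
(These are half the chi-square variables used in \cite{Sao}.) Then $U$ has
density $\gamma_a$ and $T$ has density $\gamma_c$. The square-integrable
\emph{features} of $D$ are the variables $f(T)$ with $f\in L^2(\gamma_c)$.

Since $U$ is a function of $\obs$ and $V$ is independent of $\obs$,
\begin{equation}
\E[f(T)\mid\obs]=g(U),\qquad\text{where}\quad g(u)=\E f(u+V).
\label{eq:decoder}
\end{equation}
We call $g$ the \emph{decoder} of $f$. Conditional expectation contracts
$L^2$, so $\mathcal Af=g$ defines the recovery operator
$\mathcal A:L^2(\gamma_c)\to L^2(\gamma_a)$.

The formula for $g$ involves $r$ and $d$ only through $d-r$. We may therefore
raise both at once, and we next record what this reveals about a function.

\section{Laguerre Coefficients: Differences in the Dimension}
\label{sec:differences}

Appending $2j$ Gaussian coordinates raises the shape from $s$ to $s+j$. By the
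definition of the density,
\begin{equation}
\gamma_{s+j}(x)=\frac{x^j}{(s)_j}\,\gamma_s(x),\qquad j=0,1,2,\ldots.
\label{eq:shift}
\end{equation}
Integrating gives $\E G_s^j=(s)_j$. Define
\[
p_{k,s}(x)=\sum_{j=0}^k(-1)^{k-j}\binom kj\frac{x^j}{(s)_j},
\qquad
\phi_{k,s}=\sqrt{\frac{(s)_k}{k!}}\;p_{k,s}.
\]
Up to a constant, this is the sum that defines the generalized Laguerre
polynomial: $L_k^{(s-1)}=(-1)^k(s)_k\,p_{k,s}/k!$.

For $h\in L^2(\gamma_s)$, equation~\eqref{eq:shift} and Cauchy--Schwarz give
$\E|h(G_{s+j})|<\infty$, and
\begin{equation}
\ip{h}{p_{k,s}}_s=\sum_{j=0}^k(-1)^{k-j}\binom kj\,\E h(G_{s+j}).
\label{eq:difference}
\end{equation}
The right side is the $k$th forward difference, at $j=0$, of the sequence of
means $j\mapsto\E h(G_{s+j})$. This formula also supplies the only property of
the polynomials that we need.

\begin{proposition}[The classical Laguerre basis]
\label{prop:basis}
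For each $s>0$, the polynomials $\phi_{0,s}=1,\phi_{1,s},\phi_{2,s},\ldots$
form an orthonormal basis of $L^2(\gamma_s)$.
\end{proposition}

\begin{proof}
For $h(x)=x^i$, the mean $\E h(G_{s+j})=(s+j)_i$ is a monic polynomial of
degree $i$ in $j$. Its $k$th difference is $0$ if $i<k$ and $k!$ if $i=k$. By
\eqref{eq:difference}, $p_{k,s}$ is orthogonal to all polynomials of lower
degree. Its leading coefficient is $1/(s)_k$, so its squared norm is
$k!/(s)_k$. The system is complete because polynomials are dense in
$L^2(\gamma_s)$ (Appendix~\ref{app:density}).
\end{proof}

\section{Exact Solution by Padding}
\label{sec:solution}

Equation~\eqref{eq:difference} reduces the comparison of a feature with its
decoder to a comparison of their means. We obtain the spectrum from this
comparison and then read off the norm.

\subsection{The singular system}

\begin{theorem}[Laguerre spectrum; {\cite[Theorem~5.2]{Sao}}]
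\label{thm:spectrum}
Let
\[
\ell_k=\left(\frac{(r/2)_k}{(d/2)_k}\right)^{1/2},\qquad k=0,1,2,\ldots.
\]
For every $f\in L^2(\gamma_c)$, with coefficients
$\widehat f_k=\ip{f}{\phi_{k,c}}_c$,
\begin{equation}
\mathcal Af=\sum_{k\ge0}\ell_k\widehat f_k\,\phi_{k,a},
\qquad
\Var\bigl(\E[f(T)\mid\obs]\bigr)=\sum_{k\ge1}\ell_k^2\widehat f_k^{\,2}.
\label{eq:svd}
\end{equation}
Thus $\mathcal A$ has singular values $\ell_k$ and singular functions
$\phi_{k,c}$ and $\phi_{k,a}$. Moreover,
\begin{equation}
1\le\frac{\ell_k}{(r/d)^{k/2}}
\le\exp\left[\binom k2\left(\frac1r-\frac1d\right)\right].
\label{eq:size}
\end{equation}
In particular, $\ell_k=(r/d)^{k/2}\,[1+O_k(1/r)]$, uniformly in $d\ge r$.
\end{theorem}

\begin{proof}
Let $g=\mathcal Af$, fix an integer $j\ge0$, and take $G_{a+j}$ independent of
$V$. These two variables are distributed as half-sums of $r+2j$ and $d-r$
squared standard normals, so their sum has the law of $G_{c+j}$. Since
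$\E|f(G_{c+j})|<\infty$, Fubini's theorem and \eqref{eq:decoder} give
\begin{equation}
\E g(G_{a+j})=\E f(G_{a+j}+V)=\E f(G_{c+j}).
\label{eq:padding}
\end{equation}
Equal sequences have equal differences, so \eqref{eq:difference} yields
\[
\ip{g}{p_{k,a}}_a=\ip{f}{p_{k,c}}_c\qquad\text{for every }k\ge0.
\]
Multiplying by $\sqrt{(a)_k/k!}$ gives
$\ip{g}{\phi_{k,a}}_a=\ell_k\widehat f_k$. Proposition~\ref{prop:basis} and
Parseval's identity now give \eqref{eq:svd}. The estimate \eqref{eq:size}
follows by bounding the $k$ factors of $\ell_k^2$
(Appendix~\ref{app:size}).
\end{proof}

Identity~\eqref{eq:padding} says that the decoder built for rank $r$ in
dimension $d$ is still unbiased for rank $r+2j$ in dimension $d+2j$. It
forces $f$ and $g$ to have the same unnormalized coefficients. Each singular
value is then a ratio of two normalizing constants.

\subsection{The variance ceiling}

The Hirschfeld--Gebelein--R\'enyi maximal correlation $\HGR(D;\obs)$ is the
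supremum of the correlation between a function of $D$ and a function of
$\obs$, both of finite positive variance.

\begin{corollary}[Norm and maximal correlation; {\cite[Theorem~5.1]{Sao}}]
\label{cor:norm}
On centered features,
$\|\mathcal A\|_{\mathrm{op}}=\HGR(D;\obs)=\sqrt{r/d}$. For every
$f\in L^2(\gamma_c)$,
\[
\Var\bigl(\E[f(T)\mid\obs]\bigr)\le\frac rd\Var f(T),
\qquad
\inf_w\E\bigl[(f(T)-w(\obs))^2\bigr]\ge\left(1-\frac rd\right)\Var f(T).
\]
\end{corollary}

\begin{proof}
The ratio $\ell_{k+1}^2/\ell_k^2=(a+k)/(c+k)$ is at most one, so
$\ell_k^2\le\ell_1^2=r/d$ for $k\ge1$. Comparing \eqref{eq:svd} with
$\Var f(T)=\sum_{k\ge1}\widehat f_k^{\,2}$ gives the first inequality.
Equality holds for $f=\phi_{1,c}$, which determines the norm.

The residual $f(T)-g(U)$ is orthogonal to every square-integrable $w(\obs)$.
The least mean-square error is therefore $\Var f(T)-\Var g(U)$, which gives
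the second inequality. For the same reason,
\[
\Cov\bigl(f(T),w(\obs)\bigr)^2=\Cov\bigl(g(U),w(\obs)\bigr)^2
\le\frac rd\,\Var f(T)\,\Var w(\obs),
\]
with equality for $f=\phi_{1,c}$ and $w(\obs)=\phi_{1,a}(U)$.
\end{proof}

\section{Discussion: Relation to Earlier Proofs}
\label{sec:discussion}

Every route to the full spectrum uses the density of polynomials.
Table~\ref{tab:routes} lists what else each one uses.

\begin{table}[htbp]
\centering
\small
\caption{Ingredients of the proofs, apart from density of polynomials.}
\label{tab:routes}
\begin{tabular}{@{}p{0.29\textwidth}p{0.66\textwidth}@{}}
\toprule
Route & Ingredients\\
\midrule
Sao \cite{Sao}
& Griffiths's theorem for the spectrum; for the norm, the
Dembo--Kagan--Shepp theorem, proved in \cite{DKS} by an Efron--Stein
decomposition\\[3pt]
Generating functions \cite{Eagleson}
& The Laguerre generating function, a joint Laplace transform, and termwise
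integration of a double series\\[3pt]
Addition formula \cite{Johnson}
& Tabulated orthogonality relations and norms, the Laguerre addition formula,
and a beta integral for the adjoint\\[3pt]
Polynomial regression \cite{PX}
& The conditional law of $U$ given $T$, conditional moments in both
directions, a biorthogonality lemma, and a leading-coefficient lemma\\[3pt]
Padding
& The difference formula \eqref{eq:difference} and the equality of means
\eqref{eq:padding}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Polynomial regression}
The closest earlier proof is that of Papadatos and Xifara, who treat the gamma
pair with integer shapes in their example on record values
\cite[Section~3]{PX}. Their calculation applies equally to other shapes. From
the two conditional densities they obtain
\[
\E[T^k\mid U]=U^k+\text{lower terms},
\qquad
\E[U^k\mid T]=\frac{(a)_k}{(c)_k}\,T^k.
\]
They then apply \cite[Lemmas~2.1 and~2.2]{PX} to two abstract orthonormal
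systems, which remain to be identified as Laguerre systems. Our argument never
conditions on $T$, never uses that $\mathcal A$ preserves degree, and needs
neither lemma. The single formula \eqref{eq:difference} gives the
orthogonality of the explicit polynomials, their norms, and, with
\eqref{eq:padding}, the action of $\mathcal A$ on every feature. The second
regression formula becomes a by-product: by \eqref{eq:shift}, it is the
adjoint form of \eqref{eq:padding}. The regression method has the advantage
of applying unchanged to many other families, whereas \eqref{eq:shift} is
specific to the gamma law.

\paragraph{Classical ingredients}
Identity~\eqref{eq:shift} is the usual size-bias relation for gamma
variables. Writing a Laguerre polynomial times its weight as an alternating
sum of gamma densities is a form of Rodrigues's formula. It has long been used
to approximate distributions, for example by Bowers \cite{Bowers}. Proving
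orthogonality through a vanishing finite difference is also a familiar device,
and Appendix~\ref{app:density} is the textbook density argument. We claim none
of these. To our knowledge, the derivation of the singular system from
unbiasedness under padding has not appeared before.

\section{Conclusion}

The optimal decoder of a distance feature depends only on how many coordinates
the sketch discards. A feature and its decoder therefore keep equal means as
observed coordinates are appended, and those means determine their Laguerre
expansions. The full spectrum, the rate $(r/d)^{k/2}$, and the $r/d$ ceiling
on recoverable variance all follow.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof that polynomials are dense}
\label{app:density}

Suppose that $h\in L^2(\gamma_s)$ is orthogonal to every polynomial. For real
$t<1/2$, Cauchy--Schwarz gives
\[
\E\bigl[|h(G_s)|e^{tG_s}\bigr]\le\ip{h}{h}_s^{1/2}(1-2t)^{-s/2}<\infty.
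\]
Hence $H(z)=\E[h(G_s)e^{zG_s}]$ is holomorphic on $\operatorname{Re}z<1/2$,
and $H^{(j)}(0)=\ip{h}{x^j}_s=0$ for all $j\ge0$. Thus $H$ vanishes
identically. On the imaginary axis, $H$ is the Fourier transform of the
integrable function $h\gamma_s$, so $h=0$ almost everywhere. \qed

\subsection{Proof of the estimate \eqref{eq:size}}
\label{app:size}

We have
\[
\frac{\ell_k^2}{(r/d)^k}=\prod_{j=0}^{k-1}\frac{1+2j/r}{1+2j/d}.
\]
For $x\ge y\ge0$, one has $1\le(1+x)/(1+y)\le1+x-y\le e^{x-y}$. The product
therefore lies between $1$ and $\exp[k(k-1)(1/r-1/d)]$. Taking square roots
gives \eqref{eq:size}. \qed

\end{document}
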